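\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\def\H{\mathbb{H}}\def\V{\mathbb{V}}\def\U{\mathbb{U}}\def\R{\mathbb{R}}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\LL{\widetilde{\mathbb{L}}}
\def\A{\mathrm{A}}\def\D{\mathrm{D}}\def\Q{\mathrm{Q}}\def\L{\mathrm{L}}\def\C{\mathrm{C}}
\def\B{\mathcal{B}}\def\Val{\mathcal{V}}\def\d{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step-#1:} \emph{#2}}

\begin{document}

\title[HJB equation for the 3D stochastic Navier-Stokes equations]{Viscosity solutions and optimal feedback for the undamped 3D stochastic Navier-Stokes equations with a subquadratic control cost}
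\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of enstrophy for the three-dimensional stochastic Navier-Stokes equations, on a torus or on a smooth bounded domain with the no-slip condition. The fluid is undamped and the data are arbitrary. The noise is additive, has finite enstrophy and may be totally degenerate. The control is an unconstrained force acting on the whole domain. Its cost is the convex conjugate of the Darcy-Forchheimer potential $\frac\alpha2\|p\|_{\L^2}^2+\frac{\beta}{r+1}\|p\|_{\L^{r+1}}^{r+1}$, where $\alpha\ge0$, $r\in[3,5]$, and $\beta>0$ is arbitrarily small. We minimize over all weak martingale solutions, without imposing an energy inequality. The value function $\Val$ is attained, and it is locally Lipschitz and semiconcave (with a power modulus) on the energy space. Along every optimal state it is G\^ateaux differentiable at almost every time, and the optimal control is the feedback $-\alpha\D\Val-\beta\mathcal{P}(|\D\Val|^{r-1}\D\Val)$. For $r=5$ we prove a comparison principle, with subsolutions tested in $\mathrm{H}^1$ and supersolutions in $\mathrm{H}^{-1}$. It follows that $\Val$ is the only viscosity solution of the Hamilton-Jacobi-Bellman equation which is bounded below and has quadratic growth. The same holds for all $r\in[3,5]$ if a positive multiple of $\|y\|_{\L^4}^4$ is added to the running cost. Neither uniqueness nor regularity of the flow is assumed.
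\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Gautam and Mohan \cite{GM} obtained a uniquely solvable Hamilton-Jacobi-Bellman (HJB) equation for a three-dimensional stochastic fluid. Their state equation contains the Darcy-Forchheimer damping $\alpha y+\beta|y|^{r-1}y$, which makes it well posed. We show that the damping can be removed from the fluid if its potential is placed in the Hamiltonian. The state equation is then the 3D Navier-Stokes system itself, and the Darcy-Forchheimer law reappears as the optimal feedback.

\subsection{The model}
Let $\mathcal{O}$ be either a smooth bounded domain in $\R^3$, with the no-slip condition, or the torus $\mathbb{T}^3$, with all fields of mean zero. For $\mu>0$ we consider the controlled stochastic Navier-Stokes equations (NSE)
\begin{equation}\label{NSE}
\mathrm{d}Y+[-\mu\Delta Y+(Y\cdot\nabla)Y+\nabla\pi]\d s=a\d s+\mathrm{d}W,\qquad \nabla\cdot Y=0,\qquad Y(t)=y,
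\end{equation}
in $(t,T)\times\mathcal{O}$. The covariance $\Q$ of the Wiener process $W$ satisfies the trace condition of \cite{GM} (Hypothesis \ref{hyp}). The deterministic case $\Q=0$ is included. The cost is
\begin{equation}\label{cost}
J(Y,a)=\E\bigg[\int_t^T\big(\ell(Y)+L(a)\big)\d s+\|Y(T)\|_{\L^2}^2\bigg],\qquad
\ell(y)=\|\nabla\times y\|_{\L^2}^2+\gamma\|y\|_{\L^4}^4,
\end{equation}
where $\gamma\ge0$ and $L$ is the convex conjugate, on solenoidal fields, of
\begin{equation}\label{Psi}
\Psi(p)=\frac\alpha2\|p\|_{\L^2}^2+\frac{\beta}{r+1}\|p\|_{\L^{r+1}}^{r+1},\qquad \alpha\ge0,\quad\beta>0.
\end{equation}
Thus $L(a)$ grows like $\|a\|_{\L^q}^q$, where $q=\frac{r+1}{r}$. If $\alpha>0$, then $L(a)$ increases to the usual cost $\frac1{2\alpha}\|a\|_{\L^2}^2$ as $\beta\downarrow0$. For $\gamma=0$ the state costs are those of the enstrophy problem in \cite[Section 1.2]{GM}.

A control need not determine the state, since Leray-Hopf solutions with a body force are not unique in general \cite{ABC,ABC2}. We therefore define the value function $\Val(t,y)$ as the infimum of $J$ over all pairs $(Y,a)$ that solve \eqref{NSE} weakly. The cost does not rule out blow-up (Remark \ref{blow}).

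\subsection{The HJB equation and the main results}
In the notation of Section \ref{sec2}, the HJB equation is
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&u_t+\tfrac12\Tr(\Q\D^2u)-\langle\mu\A y+\B(y),\D u\rangle-\Psi(\D u)+\ell(y)=0,\\
&u(T,y)=\|y\|_\H^2 .
\end{aligned}\right.
\end{equation}
Our results hold for all $\mu,\beta,T>0$ and $\alpha\ge0$. For every $r\in[3,5]$ and $\gamma\ge0$ we prove the following.
\begin{itemize}
\item Optimal pairs exist. The function $\sqrt{1+\Val(t,\cdot)}$ is globally Lipschitz on the energy space $\H$, and $\Val(t,\cdot)$ is locally semiconcave with a power modulus (Proposition \ref{DPP} and Theorem \ref{lip}).
\item If $(Y,a)$ is optimal, then for almost every $s$, almost surely, $\Val(s,\cdot)$ is G\^ateaux differentiable at $Y(s)$ and
\begin{equation}\label{feedback}
a(s)=-\alpha\,\D\Val(s,Y(s))-\beta\,\mathcal{C}\big(\D\Val(s,Y(s))\big),\qquad\mathcal{C}(p)=\mathcal{P}(|p|^{r-1}p)
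\end{equation}
(Theorem \ref{feed}).
\end{itemize}
For the parameters in Table \ref{tab} we prove in addition:
\begin{itemize}
\item For initial data in $\mathrm{H}^1$, minimizing over strong solutions gives the same value (Theorem \ref{nogap}).
\item Equation \eqref{HJB} satisfies a comparison principle, and $\Val$ is its unique viscosity solution, in the sense of Definition \ref{visc}, that is bounded below and has quadratic growth (Theorems \ref{comp} and \ref{main}).
\end{itemize}

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Case}&\textbf{Running cost}&$r$&\textbf{Growth of $L$}\\\hline
I&any $\gamma>0$&$r\in[3,5]$&$q\in[6/5,4/3]$\\\hline
II&enstrophy only, $\gamma=0$&$r=5$&$q=6/5$\\\hline
\end{tabular}
\vskip 0.1cm
\caption{Parameters for the comparison principle and uniqueness.}\label{tab}
\end{table}

The critical exponent $r=3$ of the damped equations is critical here too. For $r<3$, $\gamma>0$, $\Q=0$ and $t<T$, the function $\Val(t,\cdot)$ is unbounded on every ball of $\H$ (Proposition \ref{sharp}).

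\subsection{Literature survey}
\subsubsection{Viscosity solutions for fluid models}
Dynamic programming for the NSE goes back to Sritharan \cite{Sri}. Gozzi, Sritharan and \'Swi\k{e}ch proved existence and uniqueness of viscosity solutions in two dimensions \cite{GSS1,GSS2}; see also \cite{FGS}. Gautam and Mohan reached three dimensions for the convective Brinkman-Forchheimer (CBF) equations on the torus \cite{GM,GM2}. In the stochastic case they treat $3<r<5$, and $r=3$ with $2\beta\mu\ge1$. All these works use global strong solutions of the state equation. Uniqueness for the HJB equation of the 3D NSE is described as open in \cite{GM3}.

\subsubsection{Optimal feedback}
Da Prato and Debussche \cite{DD} obtained a feedback formula for the 2D stochastic NSE from the smoothing effect of a non-degenerate noise. Manca \cite{Man} applied this method in three dimensions. He constructed a solution of the HJB equation, without uniqueness, and a feedback that is optimal among limits along a fixed Galerkin subsequence. Breiten and Kunisch \cite{BK} proved differentiability of the value function for a deterministic 3D problem with small data. A verification theorem for the deterministic CBF equations is given in \cite{GM3}. For degenerate noise in Hilbert spaces, de Feo, \'Swi\k{e}ch and Wessels \cite{FSW} construct feedbacks under conditions that make the value function $\C^{1,1}$.

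\subsection{Comparison with the works \cite{GM,GSS2,Man} and our contribution}
To our knowledge, Theorem \ref{main} is the first uniqueness theorem for an HJB equation of the undamped 3D NSE that needs no smallness condition and no hypothesis on the regularity of the flow. In \cite{GM} the feedback formula is only formal, because a viscosity solution need not have a gradient. Theorem \ref{feed} shows, for our problem, that the gradient exists where the formula uses it. In contrast with \cite{DD,Man}, the noise may vanish, and in contrast with \cite{Man}, optimality holds among all weak solutions. We also allow no-slip boundaries. In exchange, our controls are unbounded and act everywhere, whereas those of \cite{GM,GSS2} are bounded and may be localized.

\subsection{Difficulties, strategies and approaches}
The first difficulty is that no estimate is known for the difference of two weak solutions. We avoid it by changing the control together with the initial datum. The obstruction in the linearized energy estimate satisfies
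\[
|\langle\B(w,Y),w\rangle|\le\frac M2\|w\|_{\L^4}^4+\frac1{2M}\|\nabla Y\|_{\L^2}^2 .
\]
It is therefore absorbed by a cubic damping of the \emph{variation} $w$, using only the enstrophy of $Y$. Both this damping and the remainder $\B(w)$ lie in $\L^{4/3}$, so the controller can pay for them when $r\ge3$. The device combines the absorption estimate used in \cite{GM} with the idea of nudging \cite{AOT}, in particular nonlinear nudging \cite{LP}. It gives semiconcavity. The feedback formula then follows by a needle variation. This is a stochastic form of the classical fact that value functions are differentiable along minimizers \cite{CS}.

The second difficulty is comparison. We do not double the variables, since the usual $\mathrm{H}^1$ penalization produces the term $(\B(y),\A y)$, which has no sign. We compare sub- and supersolutions separately with $\Val$.

For supersolutions we approximate $\Val$ from below by smooth functions of finitely many modes that are almost subsolutions. This is in the spirit of the duality of Fleming and Vermes \cite{FV}, and uses mollification as in Krylov \cite{Kry}.

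For subsolutions we approximate a weak solution by strong ones at almost the same cost. A related result, without noise or cost, is the density theorem of Sohr and von Wahl \cite{SvW}. In the cases of Table \ref{tab}, the convective term has finite control cost along almost every path, but in Case II we have no bound on the expectation of this cost. We repair this by a change of probability, and absorb the resulting F\"ollmer drift \cite{Fol,Leo} into the control.

\subsection{Future scopes in this direction}
We do not treat the purely quadratic cost $\beta=0$, nor bounded or localized controls. For $\gamma=0$ and $3\le r<5$ we show that $\Val$ is the smallest supersolution bounded below, but we do not prove uniqueness. We also do not prove that optimal states satisfy an energy inequality, that the closed-loop equation has only one solution, or that each of its solutions is optimal.

\subsection{Organization of the paper}
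Sections \ref{sec2} and \ref{sec3} fix the setting. Section \ref{sec4} contains the estimates for the state equation. Section \ref{sec5} treats the value function and the comparison principle, Section \ref{sec6} existence and uniqueness, and Section \ref{sec7} the feedback formula. The appendices contain a finite-dimensional lemma and the sharpness of $r=3$.

\section{Functional framework}\label{sec2}
Except in Appendix \ref{appB}, we assume $r\in[3,5]$ and put $q=\frac{r+1}r$. Constants $C$ depend only on $\mathcal{O},\mu,\alpha,\beta,\gamma,r,T,\Q$, unless indicated otherwise.

\subsection{Function spaces}
Let $\mathscr{V}$ be the space of smooth solenoidal fields, with compact support in the case of a domain and with mean zero in the case of the torus. Let $\LL^p$ be its closure in $\L^p$, with norm $\|\cdot\|_p$, and let $\H=\LL^2$. Let $\V$ be its closure in $\mathrm{H}^1$, with norm $\|y\|_\V=\|\nabla y\|_2=\|\nabla\times y\|_2$. The norm of $\V^*$ is written $\|\cdot\|_*$. A norm is understood to be $+\infty$ outside its space.

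The control space is $\U=(\LL^{r+1})^*$. The Leray projection $\mathcal{P}$ is bounded on $\L^p$ for $1<p<\infty$ \cite{FM}, so $\U=\LL^q$ with an equivalent norm. Since $r+1\le6$, we have dense embeddings
\[
\V\hookrightarrow\LL^{r+1}\hookrightarrow\LL^4\hookrightarrow\H\hookrightarrow(\LL^4)^*\hookrightarrow\U\hookrightarrow\V^* .
\]

\subsection{Linear operator}
Let $\A=-\mathcal{P}\Delta$ be the Stokes operator, with domain $\V_2=\V\cap\mathrm{H}^2$, eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $e_j$. Let $P_n$ be the projection onto $\H_n=\mathrm{span}\{e_1,\dots,e_n\}$. It is orthogonal in $\V$, $\H$ and $\V^*$. The semigroup $S_\varepsilon=e^{-\varepsilon\A}$ maps $\V^*$ boundedly into $\V$ for $\varepsilon>0$. It is strongly continuous on $\V$ and on $\LL^p$ for $1<p<\infty$ \cite{Gig}.

\subsection{Bilinear operator}
For $y,z,w\in\V$ put $\langle\B(y,z),w\rangle=\int_{\mathcal{O}}(y\cdot\nabla)z\cdot w\d x$ and $\B(y)=\B(y,y)$. This form is antisymmetric in $(z,w)$. Let $m=\frac{2(r+1)}{r-1}\in[3,4]$. H\"older's inequality gives
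\begin{equation}\label{B}
\|\B(y,z)\|_\U\le\|y\|_m\|z\|_\V\le C\|y\|_4\|z\|_\V,\qquad\|\B(y,z)\|_*\le\|y\|_4\|z\|_4 .
\end{equation}
Ladyzhenskaya's inequality and $\|y\|_\H^2\le\|y\|_*\|y\|_\V$ give
\begin{equation}\label{Lady}
\|y\|_4^2\le C\|y\|_*^{1/4}\|y\|_\V^{7/4}.
\end{equation}

\subsection{Nonlinear operator and the control cost}
The function $\Psi$ in \eqref{Psi} is $\C^1$ on $\LL^{r+1}$, with $\D\Psi(p)=\alpha p+\beta\mathcal{C}(p)$. We set $\Psi=+\infty$ on $\H\setminus\LL^{r+1}$ and define
\[
L(a)=\sup_{p\in\LL^{r+1}}\{\langle a,p\rangle-\Psi(p)\},\quad a\in\U,\qquad\quad\Lambda(y,a)=\ell(y)+L(a).
\]

\begin{lemma}
The function $L$ is nonnegative, convex and $\C^1$, with $\D L=(\D\Psi)^{-1}$. For $a,b\in\U$ and $p\in\LL^{r+1}$,
\begin{gather}
C^{-1}\|a\|_\U^q-C\le L(a)\le C\|a\|_\U^q,\qquad\|\D L(a)\|_{r+1}\le C\|a\|_\U^{1/r},\label{L1}\\
0\le L(a+b)-L(a)-\langle b,\D L(a)\rangle\le C\|b\|_\U^q,\label{L2}\\
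-\Psi(p)=\min_{a\in\U}\{\langle a,p\rangle+L(a)\}.\label{L3}
\end{gather}
\end{lemma}
\begin{proof}
The bounds on $L$ follow from $\frac\beta{r+1}\|p\|_{r+1}^{r+1}\le\Psi(p)\le C(1+\|p\|_{r+1}^{r+1})$. The supremum defining $L(a)$ is attained at the unique $p$ with $\D\Psi(p)=a$. The standard monotonicity inequality
\[
\langle\mathcal{C}(p)-\mathcal{C}(p'),p-p'\rangle\ge2^{1-r}\|p-p'\|_{r+1}^{r+1}
\]
shows that $(\D\Psi)^{-1}$ is H\"older continuous with exponent $1/r$. It is a continuous selection of $\partial L$, so it equals $\D L$, and it vanishes at $0$. Integration along a segment gives \eqref{L2}. Formula \eqref{L3} is Fenchel duality, since $\Psi$ is even.
\end{proof}

\section{Controlled stochastic Navier-Stokes equations}\label{sec3}
Let $\Q$ be a nonnegative self-adjoint bounded operator on $\H$. We assume the following throughout.

\begin{hypothesis}\label{hyp}
$\Tr\Q_1:=\sum_j\lambda_j(\Q e_j,e_j)<\infty$.
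\end{hypothesis}

A \emph{stochastic basis} on $[t,T]$ is a filtered probability space $(\Omega,\mathscr{F},\{\mathscr{F}_s\},\P)$ carrying a $\Q$-Wiener process $W$ relative to $\{\mathscr{F}_s\}$, with $W(t)=0$. We pass to the usual augmentation without comment.

\subsection{Admissible class}
\begin{definition}
Let $(t,y)\in[0,T]\times\V^*$. An \emph{admissible pair} consists of a stochastic basis, an adapted process $Y$ with paths in $\C([t,T];\V^*)\cap\L^2(t,T;\V)$, and a progressively measurable process $a$ with paths in $\L^q(t,T;\U)$, such that almost surely
\begin{equation}\label{state}
Y(s)=y+\int_t^s\big(a-\mu\A Y-\B(Y)\big)\d\sigma+W(s)\quad\text{in }\V^*,\qquad s\in[t,T].
\end{equation}
The class of these pairs is denoted by $\mathscr{U}(t,y)$.
\end{definition}

For $y\in\V$, let $Z^0$ solve $\mathrm{d}Z^0+\mu\A Z^0\d s=\mathrm{d}W$ with $Z^0(t)=y$. By Hypothesis \ref{hyp}, $W$ is a Wiener process in $\V$. Hence $Z^0$ has paths in $\C([t,T];\V)\cap\L^2(t,T;\V_2)$, It\^o's formula holds for $\|Z^0\|_\V^2$, and for $p\ge2$
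\begin{equation}\label{OU}
\E\sup_{t\le s\le t+h}\|Z^0(s)-S_{\mu(s-t)}y\|_\V^p\le C_ph^{p/2};
\end{equation}
see \cite{DZ}.

\begin{definition}
Let $y\in\V$. A \emph{regular pair} is an admissible pair of the form $(Z,c+\B(Z))$, where $c\in\L^q(\Omega\times(t,T);\H_n)$ for some $n$,
\[
\mathrm{d}Z+\mu\A Z\d s=c\d s+\mathrm{d}W,\qquad Z(t)=y,
\]
and $\E\sup_s\|Z(s)\|_\V^p<\infty$ for all $p<\infty$.
\end{definition}

Since $Z-Z^0$ takes values in $\H_n$, the process $Z$ has paths in $\C([t,T];\V)\cap\L^2(t,T;\V_2)$. It is thus a strong solution of \eqref{NSE} in the analytic sense.

\subsection{Stochastic optimal control problem}
With $J$ as in \eqref{cost}, the value function is
\[
\Val(t,y)=\inf\{J(Y,a):(Y,a)\in\mathscr{U}(t,y)\}\in[0,\infty],\qquad(t,y)\in[0,T]\times\V^*.
\]
A pair is \emph{optimal} if its cost is finite and equal to $\Val(t,y)$. The pair $(Z^0,\B(Z^0))$ shows that $\Val(t,0)\le C$.

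\begin{remark}\label{blow}
Blow-up occurs at finite cost. Let $\Q=0$, $x_0\in\mathcal{O}$ and $t<t_*<T$. Let $\phi\ne0$ be a smooth solenoidal field supported in a small ball around the origin. Put
\[
Y(s,x)=(t_*-s)^{-1/2}\phi\big((x-x_0)/\sqrt{t_*-s}\big)\quad\text{for }s<t_*,
\]
put $Y=0$ afterwards, and define $a$ by \eqref{state}. Then $\|Y(s)\|_\V^2$ and $\|Y(s)\|_4^4$ are positive multiples of $(t_*-s)^{-1/2}$, and $\|a(s)\|_\U^q\le C_\phi(t_*-s)^{3(1-q)/2}$. All three are integrable.
\end{remark}

\section{Compactness and continuous dependence results}\label{sec4}
We first prove a compactness result. It is stated for approximate solutions because we shall also apply it to finite-dimensional control problems.

\begin{proposition}\label{compact}
Let $(t_n,y_n)\to(t,y)$ in $[0,T]\times\V^*$. Let either $\Pi_n=\mathrm{I}$ for all $n$ or $\Pi_n=P_n$ for all $n$. On stochastic bases on $[t_n,T]$, let $X_n$ and $a_n$ be progressively measurable, with paths in $\L^2(t_n,T;\V)$ and $\L^q(t_n,T;\U)$. Put
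\begin{align*}
Y_n(s)&=y_n+\Pi_n\int_{t_n}^s\big(a_n-\mu\A X_n-\B(X_n)\big)\d\sigma+\Pi_nW_n(s),\\
d_n&=(1+\|X_n\|_\V^2)\big(1\wedge\|\Pi_nX_n-Y_n\|_*\big),\\
J_n&=\E\bigg[\int_{t_n}^T\big(\Lambda(X_n,a_n)+nd_n\big)\d s+n\wedge\|Y_n(T)\|_\H^2\bigg].
\end{align*}
If $\liminf J_n<\infty$, then some $(Y,a)\in\mathscr{U}(t,y)$ satisfies $J(Y,a)\le\liminf J_n$.
\end{proposition}

\begin{proof}
Pass to a subsequence along which $J_n$ is bounded and tends to its lower limit. On $[0,t_n)$ set $Y_n=y_n$, and set $X_n,a_n,W_n,d_n$ equal to zero.

\step{I}{Tightness.} By \eqref{B} and \eqref{L1}, the random variables
\[
R_n=\sup_s\|Y_n(s)\|_*+\int_0^T\big(\|X_n\|_\V^2+\|a_n\|_\U^q+nd_n\big)\d s
\]
have bounded expectations. Let $\varepsilon_n=\lambda_{n+1}^{-1/4}$. Where $\|\Pi_nX_n-Y_n\|_*>1$, we have $\|X_n\|_4^2\le Cd_n$. Elsewhere $\|X_n\|_*\le1+R_n+\lambda_{n+1}^{-1}\|X_n\|_\V$. Hence \eqref{Lady} yields
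\[
\|X_n\|_4^2\le C(1+R_n)^{1/4}\|X_n\|_\V^{7/4}+C\varepsilon_n\|X_n\|_\V^2+Cd_n .
\]
On $\{R_n\le R\}$, it follows that for every Borel set $I\subset[0,T]$
\begin{equation}\label{equi}
\int_I\big(\|X_n\|_4^2+\|X_n\|_\V+\|a_n\|_\U\big)\d s\le C_R\big(|I|^{1/8}+\varepsilon_n+n^{-1}\big).
\end{equation}
Let $\omega_n(\delta)$ be the modulus of continuity of $Y_n$ in $\V^*$. By \eqref{B} and \eqref{equi},
\[
\lim_{\delta\to0}\limsup_n\P\{\omega_n(\delta)>\eta\}=0\quad\text{for every }\eta>0.
\]

Now fix $s$ and $\delta$. If $s\le t_n+\delta$, then $\|Y_n(s)-y_n\|_*\le\omega_n(\delta)$. Otherwise, on $\{R_n\le R\}$, there is a time in $[s-\delta,s]$ at which $\|X_n\|_\V^2+nd_n\le R/\delta$. For $n>R/\delta$, the point $Y_n(s)$ is then within distance $\omega_n(\delta)+R/(n\delta)$ of $\{\|z\|_\V^2\le R/\delta\}$, which is compact in $\V^*$. So the laws of $Y_n(s)$ are tight in $\V^*$, and the laws of $Y_n$ are tight in $\C([0,T];\V^*)$.

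\step{II}{Passage to the limit.} We apply the Skorokhod-Jakubowski theorem \cite{Jak}. After passing to a subsequence and to copies, $(Y_n,W_n,X_n,a_n,R_n)$ converges almost surely to some $(Y,W,X,a,R)$ in
\[
\C([0,T];\V^*)\times\C([0,T];\H)\times\L^2(0,T;\V)_{\rm weak}\times\L^q(0,T;\U)_{\rm weak}\times\R .
\]
Fix a sample point of convergence. Since $\int d_n\le R_n/n\to0$, we have $X_n\to Y\mathbf{1}_{[t,T]}$ in measure with values in $\V^*$. Hence $X=Y\mathbf{1}_{[t,T]}$. By \eqref{Lady} the convergence in measure also holds in $\LL^4$. By \eqref{equi} and Vitali's theorem it holds in $\L^2(0,T;\LL^4)$. Therefore $\B(X_n)\to\B(X)$ in $\L^1(0,T;\V^*)$, and \eqref{state} follows. Weak lower semicontinuity and Fatou's lemma give the bound on the cost.

The independence of the increments of $W_n$ from the past of $(Y_n,W_n)$ passes to the limit in law. So $W$ is a $\Q$-Wiener process on $[t,T]$ for the filtration generated by $(Y,W)$. By \eqref{state}, $a$ is the derivative of an adapted process, and thus has a progressively measurable version.
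\end{proof}

The next result replaces continuous dependence on the initial datum. We write $\L^p(\mathbb{X})$ for $\L^p(\Omega\times(t,T);\mathbb{X})$.

\begin{proposition}[Continuous dependence with a corrected control]\label{depend}
Let $(Y,a)\in\mathscr{U}(t,y)$ have finite cost, let $M=1+J(Y,a)$, and let $\|h\|_\H=1$. On the same basis there are pairs $(Y_\theta,a_\theta)\in\mathscr{U}(t,y+\theta h)$, $|\theta|\le1$, with
\[
\|Y_\theta-Y\|_{\L^2(\V)}\le C|\theta|,\qquad\|a_\theta-a\|_{\L^q(\U)}\le CM^{1/4}|\theta| .
\]
Moreover, there is a number $\mathfrak{d}$ with $|\mathfrak{d}|\le C\sqrt M$ such that
\[
J(Y_\theta,a_\theta)\le J(Y,a)+\theta\mathfrak{d}+CM^{1/3}|\theta|^q,\qquad|\theta|\le1 .
\]
\end{proposition}

\begin{proof}
\step{I}{The damped linearization.} Solve, path by path, the differential equation in $\H_n$
\[
w_n'+P_n\big[\mu\A w_n+\B(Y,w_n)+\B(w_n,Y)\big]=P_nb_n,\qquad b_n=-M\mathcal{P}(|w_n|^2w_n),
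\]
with $w_n(t)=P_nh$. The solution is unique, hence adapted. We have $\langle\B(Y,w_n),w_n\rangle=0$ and
\[
|\langle\B(w_n,Y),w_n\rangle|\le\|w_n\|_4^2\|Y\|_\V\le\frac M2\|w_n\|_4^4+\frac1{2M}\|Y\|_\V^2 .
\]
So the solution is global. Since $\E\int_t^T\|Y\|_\V^2\d s\le M$,
\begin{equation}\label{w}
\E\bigg[\|w_n(T)\|_\H^2+\int_t^T\big(2\mu\|w_n\|_\V^2+M\|w_n\|_4^4\big)\d s\bigg]\le2 .
\end{equation}
As $q\le4/3$, we also have $\|b_n\|_{\L^q(\U)}\le CM\|w_n\|_{\L^4(\LL^4)}^3\le CM^{1/4}$.

Along a subsequence, $w_n\rightharpoonup w$ in $\L^2(\V)\cap\L^4(\LL^4)$, $b_n\rightharpoonup b$ in $\L^q(\U)$, and $w_n(T)$ converges weakly in $\L^2(\Omega;\H)$. The limits $w$ and $b$ are progressively measurable. The map $z\mapsto\B(Y,z)+\B(z,Y)$ is bounded and linear from $\L^2(\V)$ to $\L^1(\V^*)$. Testing with $e_j$, we find that $w$ has a continuous $\V^*$-valued version with
\[
w'+\mu\A w+\B(Y,w)+\B(w,Y)=b,\qquad w(t)=h,
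\]
and that $w(T)$ is the weak limit of $w_n(T)$. We do not need to identify $b$. The bound \eqref{w} holds for $w$, and with \eqref{B} we get
\begin{equation}\label{b}
\|b\|_{\L^q(\U)}\le CM^{1/4},\qquad\|\B(w)\|_{\L^q(\U)}\le C\|w\|_{\L^4(\LL^4)}\|w\|_{\L^2(\V)}\le CM^{-1/4}.
\end{equation}

\step{II}{Expansion of the cost.} Since $\B$ is bilinear, the pair
\[
Y_\theta=Y+\theta w,\qquad a_\theta=a+\theta b+\theta^2\B(w)
\]
solves \eqref{state} exactly, with initial datum $y+\theta h$. Put
\[
\mathfrak{d}=\E\bigg[\int_t^T\Big(2(Y,w)_\V+4\gamma\langle|Y|^2Y,w\rangle+\langle b,\D L(a)\rangle\Big)\d s+2(Y(T),w(T))\bigg].
\]
By \eqref{L1}, $\|\D L(a)\|_{\L^{r+1}(\LL^{r+1})}\le CM^{1/(r+1)}\le CM^{1/4}$. Together with \eqref{w}, \eqref{b} and $\gamma\|Y\|_{\L^4(\LL^4)}^4\le M$, this gives $|\mathfrak{d}|\le C\sqrt M$.

The remainders of the two quadratic terms of $J$ are at most $C\theta^2$. The remainder of the quartic term is at most
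\[
C\gamma\theta^2\,\E\int_t^T\big(\|Y\|_4^2\|w\|_4^2+\|w\|_4^4\big)\d s\le C\theta^2.
\]
By \eqref{L2}, the remainder of the control cost is at most
\[
\E\int_t^T\Big(\theta^2|\langle\B(w),\D L(a)\rangle|+C\|\theta b+\theta^2\B(w)\|_\U^q\Big)\d s\le C\theta^2+CM^{q/4}|\theta|^q .
\]
Since $q\le4/3$, the proof is complete.
\end{proof}

The restrictions in Table \ref{tab} enter only through the following result.

\begin{proposition}[Approximation by regular pairs]\label{approx}
Let $r$ and $\gamma$ be as in Table \ref{tab}. Let $t<T$, $y\in\V$, and let $(Y,a)\in\mathscr{U}(t,y)$ have finite cost. For every $\eta>0$ there is a regular pair in $\mathscr{U}(t,y)$ with cost at most $J(Y,a)+\eta$.
\end{proposition}

\begin{proof}
\step{I}{A pathwise bound.} We claim that almost surely
\[
F:=\sup_s\|Y(s)\|_*+\int_t^T\big(\|Y\|_m\|Y\|_\V\big)^q\d s<\infty .
\]

\noindent\textbf{Case-I: $\gamma>0$.} Here $\|Y\|_4\|Y\|_\V\in\L^{4/3}(t,T)$, which suffices because $m\le4$ and $q\le4/3$.

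\noindent\textbf{Case-II: $r=5$.} Here $m=3$ and $q=6/5$. Fix a path, and let $K$ denote finite constants depending on it and on $T-t$. For $j\ge0$, let $\Delta_j$ be the spectral projection of $\A$ on $[4^j\lambda_1,4^{j+1}\lambda_1)$. A unit vector $\phi\in\Delta_j\H$ satisfies $\|\phi\|_6\le C\|\phi\|_\V\le C2^j$, and hence $\|\phi\|_3\le C2^{j/2}$. In particular
\[
|\langle\B(Y),\phi\rangle|\le\|Y\|_6\|Y\|_\V\|\phi\|_3\le C2^{j/2}\|Y\|_\V^2 .
\]
Given $s$, choose an interval $I\subset[t,T]$ of length $8^{-j}(T-t)$ containing $s$. For $\sigma\in I$, equation \eqref{state} gives
\begin{align*}
\|\Delta_j(Y(s)-Y(\sigma))\|_\H&\le C2^j\int_I\big(\|a\|_\U+\|Y\|_\V\big)+C2^{j/2}\int_I\|Y\|_\V^2+2\sup\|W\|_\H\\
&\le K\big(2^j|I|^{1/6}+2^{j/2}\big)\le K2^{j/2}.
\end{align*}
The mean of $\|\Delta_jY\|_\H\le C2^{-j}\|Y\|_\V$ over $I$ is at most $K2^{-j}|I|^{-1/2}\le K2^{j/2}$. Thus $\|\Delta_jY(s)\|_\H\le K2^{j/2}$ for all $s$ and $j$, and for every integer $N\ge0$
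\[
\|Y(s)\|_\H^2\le K2^N+C4^{-N}\|Y(s)\|_\V^2 .
\]
Taking $2^N$ comparable to $(1+\|Y(s)\|_\V)^{2/3}$ gives $\|Y\|_\H\le K(1+\|Y\|_\V)^{1/3}$. Therefore
\[
\big(\|Y\|_3\|Y\|_\V\big)^{6/5}\le C\big(\|Y\|_\H^{1/2}\|Y\|_\V^{3/2}\big)^{6/5}\le K(1+\|Y\|_\V)^2,
\]
and the right side is integrable.

\step{II}{We may assume that $F$ has all moments.} Put
\[
\mathrm{d}\P_\varepsilon=\kappa_\varepsilon^{-1}e^{-\varepsilon F}\d\P,\qquad\kappa_\varepsilon=\E e^{-\varepsilon F}.
\]
By Step-I, $\kappa_\varepsilon\to1$ as $\varepsilon\to0$. The relative entropy of $\P_\varepsilon$ with respect to $\P$ is at most $h_\varepsilon=-\log\kappa_\varepsilon\to0$. Under $\P_\varepsilon$, the variable $F$ has all moments.

We recall the argument of \cite{Leo}. Let $\mathbf{w}=(\mathbf{w}_j)$ be the independent standard Brownian motions in the eigenfunction expansion of $W$. Let $\vartheta$ be a bounded simple predictable process with finitely many nonzero components. The entropy inequality, applied to the exponential martingale of $\vartheta$, gives
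\[
\E_\varepsilon\int_t^T\vartheta\cdot\mathrm{d}\mathbf{w}\le h_\varepsilon+\frac12\E_\varepsilon\int_t^T|\vartheta|^2\d s .
\]
By scaling, the left side is a linear functional of norm at most $\sqrt{2h_\varepsilon}$ on predictable processes in $\L^2(\P_\varepsilon\otimes\mathrm{d}s;\ell^2)$. Let $\vartheta_\varepsilon$ be its Riesz representative. The components of $\mathbf{w}-\int_t^\cdot\vartheta_\varepsilon\d s$ are $\P_\varepsilon$-martingales. By L\'evy's theorem they are independent Brownian motions. Hence $W=W_\varepsilon+\int_t^\cdot f_\varepsilon\d s$, where $W_\varepsilon$ is a $\Q$-Wiener process under $\P_\varepsilon$ and
\[
\E_\varepsilon\int_t^T\|f_\varepsilon\|_\H^2\d s\le2\|\Q\|h_\varepsilon .
\]
The pair $(Y,a+f_\varepsilon)$ is admissible under $\P_\varepsilon$. By \eqref{L1} and \eqref{L2}, its cost is at most $\kappa_\varepsilon^{-1}J(Y,a)+o(1)$.

\step{III}{Smoothing.} Assume that $F$ has all moments. By \eqref{B}, $c=a-\B(Y)$ belongs to $\L^q(\U)$. The difference $G=Y-Z^0$ solves $G'+\mu\A G=c$ with $G(t)=0$. Put
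\[
Z_{\varepsilon,n}=Z^0+P_nS_\varepsilon G,\qquad Z_\varepsilon=Z^0+S_\varepsilon G .
\]
The variable $\sup_s\|S_\varepsilon G\|_\V\le C_\varepsilon\sup_s\|G\|_*$ has all moments. So $(Z_{\varepsilon,n},P_nS_\varepsilon c+\B(Z_{\varepsilon,n}))$ is a regular pair. By dominated convergence, its cost tends to that of $(Z_\varepsilon,S_\varepsilon c+\B(Z_\varepsilon))$ as $n\to\infty$.

Now let $\varepsilon\to0$. By strong continuity of $S_\varepsilon$ and dominated convergence, $S_\varepsilon c\to c$ in $\L^q(\U)$ and $Z_\varepsilon(T)\to Y(T)$ in $\L^2(\Omega;\H)$. Likewise $Z_\varepsilon\to Y$ in $\V$ almost everywhere, in $\L^2(\V)$, and in $\L^4(\LL^4)$ if $\gamma>0$. Finally, for $\varepsilon\le1$,
\[
\|\B(Z_\varepsilon)\|_\U\le C\big(\|Y\|_m\|Y\|_\V+\|Y\|_\V\|Z^0\|_\V+\|Z^0\|_\V^2\big),
\]
and the right side is in $\L^q(\Omega\times(t,T))$. Thus $\B(Z_\varepsilon)\to\B(Y)$ in $\L^q(\U)$, and the costs converge to $J(Y,a)$.
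\end{proof}

\section{Value function and the comparison principle}\label{sec5}
\subsection{The dynamic programming principle}
\begin{proposition}\label{DPP}
Let $r\in[3,5]$ and $\gamma\ge0$.

(i) The function $\Val$ is lower semicontinuous on $[0,T]\times\V^*$. An optimal pair exists wherever $\Val$ is finite.

(ii) If $(Y,a)\in\mathscr{U}(t,y)$ and $\tau$ is a stopping time with values in $[t,T]$, then
\[
J(Y,a)\ge\E\bigg[\int_t^\tau\Lambda(Y,a)\d\sigma+\Val(\tau,Y(\tau))\bigg].
\]

(iii) If $s\in[t,T]$ and $(Y,a)$ is admissible on $[t,s]$ with $Y(t)=y$, then
\[
\Val(t,y)\le\E\bigg[\int_t^s\Lambda(Y,a)\d\sigma+\Val(s,Y(s))\bigg].
\]
\end{proposition}

\begin{proof}
Part (i) is Proposition \ref{compact} with $\Pi_n=\mathrm{I}$ and $X_n=Y_n$.

By \eqref{state}, the path $(Y,W)$ determines $a$. So the pathwise cost on $[s,T]$ is a function $I_s$ on $\C([s,T];\V^*\times\H)$, which we set equal to $+\infty$ on paths lacking the required integrability. It is lower semicontinuous by the pathwise argument in Step-II of Proposition \ref{compact}. Let $\mathscr{P}_s(z)$ be the set of laws on this space under which $Y(s)=z$ and $W$ is a $\Q$-Wiener process, starting from zero, for the canonical filtration. The graph of $\mathscr{P}_s$ is closed, and
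\[
\Val(s,z)=\inf\Big\{\int I_s\d P:P\in\mathscr{P}_s(z)\Big\}.
\]

Given $\mathscr{F}_s$, the conditional law of $(Y,W-W(s))|_{[s,T]}$ belongs to $\mathscr{P}_s(Y(s))$ almost surely. Indeed, the Wiener property is expressed by countably many identities, each of which survives conditioning. So the conditional expectation of the cost after time $s$ is at least $\Val(s,Y(s))$. This proves (ii) when $\tau$ takes finitely many values. The general case follows by approximating $\tau$ from above and using (i) and Fatou's lemma.

For (iii), the Jankov-von Neumann theorem \cite[Proposition 7.50]{BS} gives a universally measurable choice of $\varepsilon$-optimal laws $P_z\in\mathscr{P}_s(z)$. Continue the given pair after time $s$ with the kernel $P_{Y(s)}$. The new noise has the same law under each $P_z$, so the concatenated noise is a $\Q$-Wiener process. The cost of the resulting pair exceeds the right side of (iii) by at most $\varepsilon$.
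\end{proof}

\begin{theorem}[Lipschitz continuity and semiconcavity]\label{lip}
Let $r\in[3,5]$ and $\gamma\ge0$. Then $\Val(t,y)\le C(1+\|y\|_\H^2)$. For all $t\in[0,T]$ and $y,h\in\H$,
\begin{equation}\label{lip1}
\Big|\sqrt{1+\Val(t,y+h)}-\sqrt{1+\Val(t,y)}\Big|\le C\|h\|_\H .
\end{equation}
If $\|h\|_\H\le1$, then
\begin{equation}\label{semi}
\Val(t,y+h)+\Val(t,y-h)-2\Val(t,y)\le C\big(1+\Val(t,y)\big)^{1/3}\|h\|_\H^q .
\end{equation}
For every $h\in\H$ the one-sided derivative $\partial_h\Val(t,y)=\lim_{\theta\downarrow0}\theta^{-1}[\Val(t,y+\theta h)-\Val(t,y)]$ exists, and $\partial_h\Val+\partial_{-h}\Val\le0$.
\end{theorem}

\begin{proof}
Let $\Val(t,y)<\infty$, $\|h\|_\H=1$ and $f(\theta)=\Val(t,y+\theta h)$. Suppose that $f(\theta_0)$ is finite. Proposition \ref{depend}, applied to an optimal pair, gives $\mathfrak{d}$ with $|\mathfrak{d}|\le C\sqrt{1+f(\theta_0)}$ and
\begin{equation}\label{upper}
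f(\theta_0+\theta)\le f(\theta_0)+\theta\mathfrak{d}+C(1+f(\theta_0))^{1/3}|\theta|^q,\qquad|\theta|\le1 .
\end{equation}
Hence $f$ is finite and locally bounded on $\R$. It is then locally Lipschitz, with $|f'|\le C\sqrt{1+f}$ almost everywhere. Since $\Val(t,0)\le C$, we obtain the growth bound and \eqref{lip1}. Adding \eqref{upper} for $\pm\theta$ gives \eqref{semi}.

For $0<\theta'<\theta\le1$, apply \eqref{upper} at $\theta_0=\theta'$ to bound both $f(0)$ and $f(\theta)$, and eliminate $\mathfrak{d}$. This gives
\[
\frac{f(\theta)-f(0)}\theta\le\frac{f(\theta')-f(0)}{\theta'}+C_y\theta^{q-1}.
\]
So the difference quotients converge. The last assertion follows from \eqref{semi}, since $q>1$.
\end{proof}

\begin{theorem}[No gap between weak and strong solutions]\label{nogap}
Let $r$ and $\gamma$ be as in Table \ref{tab}. For $y\in\V$, the value $\Val(t,y)$ is the infimum of $J$ over regular pairs. Moreover, $\Val$ is continuous on $[0,T]\times\H$.
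\end{theorem}

\begin{proof}
The first assertion is Proposition \ref{approx} for $t<T$, and is trivial for $t=T$. After enlarging the basis, continue a regular pair beyond $T$ with $c=0$. Its cost depends continuously on the length of the time interval. Since \eqref{state} is autonomous, $\Val(\cdot,y)$ is upper semicontinuous for $y\in\V$. Continuity follows from Proposition \ref{DPP}(i) and \eqref{lip1}.
\end{proof}

\subsection{Viscosity solution}
Let $\mathscr{T}$ be the class of functions $\varphi\in\C^{1,2}((0,T)\times\V^*)$ which, together with $\varphi_t$, $\D\varphi$ and $\D^2\varphi$, are uniformly continuous on bounded subsets of $[\varepsilon,T-\varepsilon]\times\V^*$ for every $\varepsilon>0$. We identify $\D\varphi$ with an element of $\V$. A \emph{test function} has the form
\[
\psi(t,y)=\varphi(t,y)+K\|y\|_\V^2,\qquad\varphi\in\mathscr{T},\quad K\ge0 .
\]
We put $\D\psi=\D\varphi+2K\A y$ and $\Tr(\Q\D^2\psi)=\Tr(\Q\D^2\varphi)+2K\Tr\Q_1$. For $y\in\V_2$, or for $y\in\V$ if $K=0$, let $\mathscr{H}[\psi](t,y)\in[-\infty,\infty)$ be the left side of the first line of \eqref{HJB} with $u=\psi$. If $\D\psi\in\LL^{r+1}$, then \eqref{L3} gives
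\begin{equation}\label{Ham}
\begin{gathered}
\mathscr{H}[\psi]=\min_{a\in\U}\{\mathscr{A}^a\psi+\Lambda(y,a)\},\\
\text{where}\quad\mathscr{A}^a\psi:=\psi_t+\tfrac12\Tr(\Q\D^2\psi)+\langle a-\mu\A y-\B(y),\D\psi\rangle .
\end{gathered}
\end{equation}

\begin{definition}\label{visc}
(i) A weakly sequentially upper semicontinuous function $u:(0,T]\times\V\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB} if $u(T,\cdot)\le\|\cdot\|_\H^2$ and the following holds. Whenever $\psi$ is a test function with $K>0$ and $u-\psi$ has a local maximum in $(0,T)\times\V$ at $(t,y)$, we have $y\in\V_2$ and $\mathscr{H}[\psi](t,y)\ge0$.

(ii) A lower semicontinuous function $v:(0,T]\times\V^*\to\R\cup\{+\infty\}$ is a \emph{viscosity supersolution} if $v(T,\cdot)\ge\|\cdot\|_\H^2$ and the following holds. Whenever $\varphi\in\mathscr{T}$ and $v-\varphi$ has a finite local minimum in $(0,T)\times\V^*$ at $(t,y)$, we have $y\in\V$ and $\mathscr{H}[\varphi](t,y)\le0$.

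(iii) A \emph{viscosity solution} is a supersolution whose restriction to $(0,T]\times\V$ is a subsolution.
\end{definition}

\begin{remark}
Part (i) is modelled on the definition in \cite{GM,GSS2}. Part (ii) differs from theirs. It is the ordinary definition on the larger space $\V^*$, which contains the states reached at blow-up. The asymmetry resembles that of Soner's state-constraint problem \cite{Son}, where one inequality is imposed in the interior and the other up to the boundary.
\end{remark}

\subsection{Comparison principle}
We first construct smooth approximate subsolutions.

\begin{lemma}\label{cyl}
Let $r\in[3,5]$ and $\gamma\ge0$. There are smooth functions $\varphi_n$ of $(t,P_ny)\in[0,T]\times\H_n$, each bounded with bounded derivatives, such that
\begin{align}
\mathscr{A}^a\varphi_n(t,y)+\Lambda(y,a)&\ge-n^{-1}(1+\|y\|_\V^2),&&t\in(0,T),\ y\in\V,\ a\in\U,\label{c1}\\
\varphi_n(T,y)&\le\|y\|_\H^2+n^{-1},&&y\in\V^*,\label{c2}\\
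\liminf_n\varphi_n(t,y)&\ge\Val(t,y),&&t\in(0,T],\ y\in\V^*.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
We treat the velocity as a second control, and penalize its distance from the state. For $\xi\in\H_n$ and $\tau\ge0$ define
\begin{gather*}
\Lambda_n(\xi,X,a)=\Lambda(X,a)+n(1+\|X\|_\V^2)\big(1\wedge\|P_nX-\xi\|_*\big),\\
g_n(\tau,\xi)=\inf\E\bigg[\int_0^\tau\Lambda_n(\xi+\zeta(s),X(s),a(s))\d s+n\wedge\|\xi+\zeta(\tau)\|_\H^2\bigg],\\
\zeta(s)=P_n\int_0^s\big(a-\mu\A X-\B(X)\big)\d\sigma+P_nW(s).
\end{gather*}
The infimum runs over all stochastic bases on $[0,\infty)$ and all progressively measurable $(X,a)$ with $\E\int_0^\infty\Lambda(X,a)\d s<\infty$.

As an infimum of continuous functions, $g_n$ is Borel. The choice $X=a=0$ gives
\begin{equation}\label{gn}
0\le g_n(\tau,\xi)\le n\wedge\|\xi\|_\H^2+n\tau+C_n\sqrt\tau .
\end{equation}
For bounded $\tau$, nearly optimal controls therefore have $\E\int_0^\tau\|X\|_\V^2\d s$ bounded uniformly in $\xi$. Since $\zeta$ does not depend on $\xi$, the function $g_n(\tau,\cdot)$ is Lipschitz.

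Fix $(y,a)\in\V\times\U$. Use this constant control on $[0,h]$. Afterwards use a nearly optimal control, chosen according to the cell of a fine countable partition of $\H_n$ that contains $\xi+\zeta(h)$. We get
\begin{equation}\label{gdpp}
g_n(\tau+h,\xi)\le\E\bigg[\int_0^h\Lambda_n(\xi+\zeta(s),y,a)\d s+g_n(\tau,\xi+\zeta(h))\bigg].
\end{equation}

Choose $0<\rho\le n^{-2}$ with $n\rho+C_n\sqrt\rho\le n^{-1}$. Let $\varrho$ be a smooth probability density on $\R\times\H_n$ with compact support in $\{0<\tau<\rho,\ \|\xi\|_*<\rho\}$, and put
\[
\varphi_n(t,y)=\iint g_n(T-t+\tau,P_ny+\xi)\,\varrho(\tau,\xi)\d\tau\d\xi .
\]
Then \eqref{gn} gives \eqref{c2} and the bounds on $\varphi_n$ and its derivatives. Averaging \eqref{gdpp} gives
\[
\varphi_n(t-h,y)\le h\Lambda(y,a)+n(1+\|y\|_\V^2)\,\E\int_0^h\big(\rho+\|\zeta(s)\|_*\big)\d s+\E\varphi_n(t,y+\zeta(h)).
\]
Subtract $\varphi_n(t,y)$, divide by $h$ and let $h\to0$. It\^o's formula yields \eqref{c1}.

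Finally, $\varphi_n(t,y)$ is an average. So it is at least $g_n(T-t_n,y_n)$ for some $t_n$ and $y_n\in\H_n$ with $|t_n-t|<\rho$ and $\|y_n-P_ny\|_*<\rho$. Proposition \ref{compact} with $\Pi_n=P_n$ gives \eqref{c3}.
\end{proof}

\begin{theorem}[Comparison principle]\label{comp}
(i) Let $r\in[3,5]$ and $\gamma\ge0$. Every viscosity supersolution $v$ that is bounded below satisfies $v\ge\Val$ on $(0,T]\times\V^*$.

(ii) Let $r$ and $\gamma$ be as in Table \ref{tab}. Every viscosity subsolution $u$ with $|u(t,y)|\le C_0(1+\|y\|_\V^2)$ for some $C_0$ satisfies $u\le\Val$ on $(0,T]\times\V$.

In particular, for the parameters in Table \ref{tab}, such functions satisfy $u\le v$ on $(0,T]\times\V$.
\end{theorem}

\begin{proof}
\emph{\textbf{Proof of (i):}} Fix $(t_0,y_0)$ with $v(t_0,y_0)<\infty$. Let $\chi(y)=(1+\|y\|_*^2)^{1/2}$. For $\theta,\sigma\in(0,1)$ put
\[
\varphi(t,y)=(1-\theta)\varphi_n(t,y)-\theta(T-t)-\frac\sigma t-\sigma\chi(y)+l(t,y),
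\]
where $l$ is a continuous linear functional on $\R\times\V^*$.

We use Stegall's variational principle in the following form \cite[Chapter 5]{Phe}. If $f$ is proper and lower semicontinuous on a Hilbert space, and $f\ge c\|\cdot\|-C$ with $c>0$, then $f-l$ attains its minimum for some linear functionals $l$ of arbitrarily small norm. Extend $v-\varphi$ by $+\infty$ for $t\notin(0,T]$. The principle gives $l$ with $\|l\|\le\sigma$ such that $v-\varphi$ attains a finite global minimum at some $(t,y)$.

Suppose that $t<T$. Then $y\in\V$, and by \eqref{Ham} there is $a\in\U$ with $\mathscr{A}^a\varphi+\Lambda(y,a)\le0$. Now $\|\D\chi\|_\V\le1$, and $\D^2\chi$ is bounded. Hence, by \eqref{B} and \eqref{L1},
\[
|\mathscr{A}^a(l-\sigma\chi)|\le C_1\sigma\big(1+\Lambda(y,a)\big),
\]
with $C_1$ independent of $n,\theta,\sigma$. Using \eqref{c1}, we get
\[
\mathscr{A}^a\varphi+\Lambda(y,a)\ge\big(\theta-n^{-1}-C_1\sigma\big)\big(1+\Lambda(y,a)\big).
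\]
This is a contradiction if $n^{-1}+C_1\sigma<\theta$.

For such parameters we therefore have $t=T$. By \eqref{c2}, the minimum is then at least $-n^{-1}-\sigma T$. Evaluate $v-\varphi$ at $(t_0,y_0)$ and let $\sigma\to0$. For $n>1/\theta$ we obtain
\[
v(t_0,y_0)\ge(1-\theta)\varphi_n(t_0,y_0)-\theta T-n^{-1}.
\]
Let $n\to\infty$, use \eqref{c3}, and let $\theta\to0$.

\medskip\noindent\emph{\textbf{Proof of (ii):}} Fix $(t,y)\in(0,T)\times\V$. By Theorem \ref{nogap}, it suffices to bound $u(t,y)$ by the cost of an arbitrary regular pair $(Z,c+\B(Z))\in\mathscr{U}(t,y)$. Constants may now depend on $C_0$, but not on the parameters $N$ and $K$ below.

\step{I}{Reduction to a finite-dimensional space.} Let $N$ be so large that $c$ takes values in $\H_N$, and let $K\ge\max\{1,2C_0,\lambda_1^{-1}\}$. For $\xi\in\H_N$ put
\[
\widetilde u(s,\xi)=\max\big\{u(s,\xi+z)-K\|z\|_\V^2:\ z\in\V,\ P_Nz=0\big\}.
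\]
Comparison with $z=0$ shows that only those $z$ matter for which
\begin{equation}\label{z}
\|z\|_\V^2\le4C_0K^{-1}(1+\|\xi\|_\V^2).
\end{equation}
By weak compactness, the maximum is attained and $\widetilde u$ is upper semicontinuous. Also $|\widetilde u(s,\xi)|\le C_0(1+\|\xi\|_\V^2)$ and $\widetilde u(T,\xi)\le\|\xi\|_\H^2$.

\step{II}{The inequality for $\widetilde u$.} Let $\phi$ be smooth, let $\widetilde u-\phi$ have a local maximum at $(s,\xi)$ with $s<T$, and let $z$ be a corresponding maximizer. Then $u-\psi$ has a local maximum at $(s,\xi+z)$, where
\[
\psi(s',y')=\big[\phi(s',P_Ny')-K\|P_Ny'\|_\V^2\big]+K\|y'\|_\V^2 .
\]
So $z\in\V_2$ and $\mathscr{H}[\psi]\ge0$ at this point. In particular $\D\psi=\D\phi+2K\A z$ belongs to $\LL^{r+1}$. Given $k\in\H_N$, take $a=k+\B(\xi+z)$ in \eqref{Ham} and drop the term $-2K\mu\|\A z\|_\H^2$. With
\[
f(y',k)=\Lambda(y',k+\B(y')),\qquad\tau_N=\sum_{j>N}\lambda_j(\Q e_j,e_j),
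\]
this gives
\[
\phi_t+\tfrac12\Tr(P_N\Q P_N\D^2\phi)+(k-\mu\A\xi,\D\phi)+K\tau_N+f(\xi+z,k)\ge0 .
\]
By \eqref{z} and \eqref{B}, $\|\B(\xi+z)-\B(\xi)\|_\U\le CK^{-1/2}(1+\|\xi\|_\V^2)$. Hence \eqref{L1}, \eqref{L2} and Young's inequality give
\[
K\tau_N+f(\xi+z,k)\le F(\xi,k):=K\tau_N+f(\xi,k)+CK^{-1/2}\big(1+\|\xi\|_\V^4+\|k\|_\U^q\big).
\]

\step{III}{Conclusion.} Lemma \ref{finite} applies to $\widetilde u$ and $F$. It yields
\[
u(t,y)-K\|y-P_Ny\|_\V^2\le\widetilde u(t,P_Ny)\le\E\bigg[\int_t^TF(P_NZ,c)\d s+\|Z(T)\|_\H^2\bigg].
\]
Let $N\to\infty$, so that $\tau_N\to0$ by Hypothesis \ref{hyp}, and then let $K\to\infty$. Dominated convergence gives $u(t,y)\le J(Z,c+\B(Z))$.
\end{proof}

\section{Existence and uniqueness of viscosity solutions}\label{sec6}
\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}, and let $\mu,\beta>0$ and $\alpha\ge0$.

(i) For $r\in[3,5]$ and $\gamma\ge0$, the value function is the smallest viscosity supersolution of \eqref{HJB} that is bounded below.

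(ii) For $r$ and $\gamma$ as in Table \ref{tab}, the value function is the unique viscosity solution $u$ of \eqref{HJB} that is bounded below and satisfies $u(t,y)\le C_0(1+\|y\|_\V^2)$ on $(0,T]\times\V$ for some $C_0$.
\end{theorem}

\begin{proof}
Clearly $\Val(T,\cdot)=\|\cdot\|_\H^2$.

\step{I}{The supersolution inequality.} Let $\Val-\varphi$ have a finite minimum at $(t,y)$ over a closed bounded neighbourhood $\mathcal{N}$ in $(0,T)\times\V^*$, bounded away from the times $0$ and $T$. On $\mathcal{N}$ put $G(s,z)=\mathscr{H}[\varphi](s,z)$ for $z\in\V$, and $G=+\infty$ otherwise. Since $\D\varphi$ is bounded in $\V$ on $\mathcal{N}$, \eqref{B} and \eqref{Lady} give
\[
G(s,z)\ge\tfrac12\|z\|_\V^2-C_{\varphi,\mathcal{N}} .
\]
A convergent sequence in $\mathcal{N}$ along which $G$ is bounded thus converges weakly in $\V$ and strongly in $\LL^4$, while $\D\varphi$ converges strongly in $\V$. So $G$ is lower semicontinuous on $\mathcal{N}$.

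Take an optimal pair $(Y,a)$ from $(t,y)$. Let $\tau$ be the minimum of $t+h$ and the exit time of $(s,Y(s))$ from the interior of $\mathcal{N}$. Proposition \ref{DPP}(ii), It\^o's formula in $\V^*$ and \eqref{Ham} give
\[
0\ge\E\int_t^\tau\big(\Lambda(Y,a)+\mathscr{A}^{a}\varphi(s,Y)\big)\d s\ge\E\int_t^\tau G(s,Y(s))\d s .
\]
Divide by $h$ and let $h\to0$. The continuity of $Y$ and Fatou's lemma yield $G(t,y)\le0$. Thus $y\in\V$ and $\mathscr{H}[\varphi](t,y)\le0$. With Theorem \ref{comp}(i), this proves (i).

\step{II}{The subsolution inequality.} Now let $r$ and $\gamma$ be as in Table \ref{tab}. By Theorem \ref{nogap} and the compactness of $\V\hookrightarrow\H$, the function $\Val$ is weakly sequentially continuous on $(0,T]\times\V$. Let $\psi=\varphi+K\|\cdot\|_\V^2$ with $K>0$, and let $\Val-\psi$ have a local maximum at $(t,y)\in(0,T)\times\V$.

Fix $k\in\bigcup_n\H_n$, and let $(Z,k+\B(Z))$ be the regular pair with constant forcing $k$. Let $\tau$ be the minimum of $t+h$ and the exit time of $Z$ from a small ball of $\V$ around $y$. By \eqref{OU}, $\P\{\tau<t+h\}=O(h^4)$. Proposition \ref{DPP}(iii), the quadratic growth of $\Val\ge0$ and the Cauchy-Schwarz inequality give
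\[
\Val(t,y)\le\E\bigg[\int_t^\tau\Lambda(Z,k+\B(Z))\d s+\Val(\tau,Z(\tau))\bigg]+o(h).
\]
The maximum property and It\^o's formula for $\psi(s,Z(s))$ then give
\[
2K\mu\,\E\int_t^\tau\|\A Z\|_\H^2\d s\le\E\int_t^\tau G_k(s,Z(s))\d s+o(h),
\]
where
\[
G_k(s,z)=\varphi_t+\tfrac12\Tr(\Q\D^2\psi)+\langle k-\mu\A z,\D\varphi\rangle+2K(k,z)_\V+\Lambda(z,k+\B(z)).
\]
The function $G_k$ is continuous on $(0,T)\times\V$, and $\|\A\cdot\|_\H^2$ is lower semicontinuous on $\V$. Dividing by $h$ and using Fatou's lemma, we find $2K\mu\|\A y\|_\H^2\le G_k(t,y)$.

Hence $y\in\V_2$, so that $\B(y)$ and $\D\psi$ lie in $\H$. The last inequality reads
\[
\psi_t+\tfrac12\Tr(\Q\D^2\psi)-(\mu\A y+\B(y),\D\psi)+\ell(y)+(a,\D\psi)+L(a)\ge0
\]
for $a=k+\B(y)$. By density it holds for all $a\in\H$. By \eqref{L1}, the functional $a\mapsto(a,\D\psi)$ is therefore bounded for the norm of $\U$, that is, $\D\psi\in\LL^{r+1}$. Since $\H$ is dense in $\U$, \eqref{L3} gives $\mathscr{H}[\psi](t,y)\ge0$.

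\step{III}{Uniqueness.} Let $u$ be a viscosity solution in the stated class. By Theorem \ref{comp}, $u\ge\Val$ everywhere and $u=\Val$ on $(0,T]\times\V$. Let $\Val(t,y)<\infty$. Since $u$ is lower semicontinuous, it suffices to find $(t_n,y_n)\to(t,y)$ in $(0,T]\times\V^*$ with $y_n\in\V$ and $\limsup\Val(t_n,y_n)\le\Val(t,y)$.

If $t=T$, take $(T,P_ny)$. If $t<T$, take an optimal pair. Then $Y(s)\in\V$ almost surely for almost every $s$, $\E\Val(s,Y(s))\le\Val(t,y)$, and $Y(s)\to y$ in probability in $\V^*$ as $s\downarrow t$. Since $\Val\ge0$, the required points can be chosen among the values of $(s,Y(s))$.
\end{proof}

\section{Optimal feedback}\label{sec7}
\begin{theorem}\label{feed}
Assume Hypothesis \ref{hyp}, and let $\mu,\beta>0$, $\alpha,\gamma\ge0$ and $r\in[3,5]$. Let $t<T$ and $y\in\H$. Then $\mathscr{U}(t,y)$ contains an optimal pair, and every optimal pair $(Y,a)$ has the following property. For almost every $s\in(t,T)$, almost surely, the function $\Val(s,\cdot):\H\to\R$ is G\^ateaux differentiable at $Y(s)$, its gradient belongs to $\LL^{r+1}$, and \eqref{feedback} holds. In particular, the closed-loop equation
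\[
\mathrm{d}Y+\big[\mu\A Y+\B(Y)+\alpha\D\Val(s,Y)+\beta\mathcal{C}(\D\Val(s,Y))\big]\d s=\mathrm{d}W,\qquad Y(t)=y,
\]
has a martingale solution which is optimal, and every optimal state solves it.
\end{theorem}

\begin{proof}
Existence follows from Proposition \ref{DPP}(i) and Theorem \ref{lip}. Let $(Y,a)$ be optimal. By Proposition \ref{DPP},
\begin{equation}\label{opt}
\Val(t,y)=\E\bigg[\int_t^s\Lambda(Y,a)\d\sigma+\Val(s,Y(s))\bigg],\qquad s\in[t,T].
\end{equation}
Let $\mathscr{D}$ be the set of finite rational combinations of the $e_j$. For $k\in\mathscr{D}$, the process $m_k=L(a+k)-L(a)$ belongs to $\L^1(t,T;\L^1(\Omega))$. Fix $s\in(t,T)$ which is a Lebesgue point of every $m_k$ and for which $Y(s)\in\V$ almost surely. Almost every $s$ has these properties.

\step{I}{A needle variation.} Let $k\in\mathscr{D}$, $t\le s_0<s$, $\Gamma\in\mathscr{F}_{s_0}$ and $0<\delta<\min\{1,s-s_0\}$. On $\Gamma\times[s-\delta,s]$ put $\rho(\sigma)=\sigma-s+\delta$ and
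\[
Y'=Y+\rho k,\qquad a'=a+k+\rho\big(\mu\A k+\B(Y,k)+\B(k,Y)\big)+\rho^2\B(k).
\]
Leave the pair unchanged on the rest of $\Omega\times[t,s]$. Then $(Y',a')$ is admissible on $[t,s]$. By \eqref{B}, \eqref{L1} and \eqref{L2}, on the modified set
\[
\Lambda(Y',a')-\Lambda(Y,a)\le m_k+C_k\delta\big(1+\Lambda(Y,a)\big).
\]
Compare Proposition \ref{DPP}(iii) for $(Y',a')$ with \eqref{opt}. We obtain
\[
0\le\E\,\mathbf{1}_\Gamma\bigg[\frac1\delta\int_{s-\delta}^sm_k\d\sigma+\frac{\Val(s,Y(s)+\delta k)-\Val(s,Y(s))}\delta\bigg]+C_k\E\int_{s-\delta}^s\big(1+\Lambda(Y,a)\big)\d\sigma .
\]
By \eqref{lip1}, the difference quotient is bounded in absolute value by $C_k(1+\Val(s,Y(s)))$, which is integrable by \eqref{opt}. Letting $\delta\to0$ gives
\[
\E\,\mathbf{1}_\Gamma\big[m_k(s)+\partial_k\Val(s,Y(s))\big]\ge0 .
\]
This holds for all $\Gamma$ in the algebra $\bigcup_{s_0<s}\mathscr{F}_{s_0}$, hence for all $\Gamma$ in the $\sigma$-field $\mathscr{F}_{s-}$ that it generates. The bracket is $\mathscr{F}_{s-}$-measurable, because $Y$ is continuous and $m_k(s)$ is the $\L^1$ limit of its left averages. Therefore, almost surely,
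\begin{equation}\label{needle}
L(a(s)+k)-L(a(s))+\partial_k\Val(s,Y(s))\ge0\quad\text{for all }k\in\mathscr{D}.
\end{equation}

\step{II}{Differentiability.} Put $p=-\D L(a(s))\in\LL^{r+1}$. Replace $k$ by $k/j$ in \eqref{needle}, multiply by $j$ and let $j\to\infty$. This gives $\partial_k\Val\ge(k,p)$ at $(s,Y(s))$. By Theorem \ref{lip} and the same inequality for $-k$,
\[
\partial_k\Val\le-\partial_{-k}\Val\le(k,p).
\]
So $\partial_k\Val=(k,p)$ for $k\in\mathscr{D}$. By \eqref{lip1} this extends to all $k\in\H$. Thus $\D\Val(s,Y(s))=p$ and $a(s)=\D\Psi(-p)=-\alpha p-\beta\mathcal{C}(p)$.
\end{proof}

\appendix
\section{A finite-dimensional lemma}
The following is a version of the standard suboptimality principle for unbounded controls.

\begin{lemma}\label{finite}
Let $\widetilde u$ be upper semicontinuous on $(0,T]\times\H_N$, with $|\widetilde u|\le C(1+\|\xi\|_\H^2)$. Let $F:\H_N\times\H_N\to[0,\infty)$ be continuous. Assume that $F(\cdot,k)$ is Lipschitz on each ball of radius $R$, with constant $C_R(1+\|k\|_\H^q)$. Suppose that for every $k\in\H_N$
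\begin{equation}\label{lin}
\widetilde u_t+\tfrac12\Tr(P_N\Q P_N\D^2\widetilde u)+(k-\mu\A\xi,\D\widetilde u)+F(\xi,k)\ge0
\end{equation}
in $(0,T)\times\H_N$, in the viscosity sense. Then every regular pair $(Z,c+\B(Z))$ starting at a time $t\in(0,T)$, with $c$ taking values in $\H_N$, satisfies
\[
\widetilde u(t,P_NZ(t))\le\E\bigg[\int_t^TF(P_NZ,c)\d s+\widetilde u(T,P_NZ(T))\bigg].
\]
\end{lemma}

\begin{proof}
Fix $T'\in(t,T)$ and $R>\|Z(t)\|_\H$. Let $\mathcal{K}=[t,T']\times\{\|\xi\|_\H\le R\}$, and let $\mathcal{K}'$ be a compact neighbourhood of $\mathcal{K}$ in $(0,T)\times\H_N$. Constants may depend on $\mathcal{K}'$, $N$, $\widetilde u$ and $F$. The sup-convolution
\[
u^\varepsilon(s,\xi)=\max_{(s',\xi')\in\mathcal{K}'}\Big\{\widetilde u(s',\xi')-\frac{|s-s'|^2+\|\xi-\xi'\|_\H^2}{2\varepsilon}\Big\}
\]
is locally Lipschitz and semiconvex, and it decreases to $\widetilde u$ on $\mathcal{K}'$. For $(s,\xi)\in\mathcal{K}'$, maximizers lie within $C\sqrt\varepsilon$ of $(s,\xi)$.

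Let $\varepsilon$ be small, and let $(s,\xi)$ be a point near $\mathcal{K}$ at which $u^\varepsilon$ is twice differentiable. Its derivatives there form a superjet of $\widetilde u$ at a maximizer $(s',\xi')$, and $p=\D u^\varepsilon(s,\xi)=(\xi'-\xi)/\varepsilon$; see \cite[Appendix]{CIL}. Since $(\A\xi',p)\ge(\A\xi,p)$, the function $u^\varepsilon$ satisfies \eqref{lin} almost everywhere near $\mathcal{K}$, up to an error $C\sqrt\varepsilon(1+\|k\|_\H^q)$. The singular part of its Hessian is nonnegative, so the inequality also holds in distributions.

Mollify at scale $\rho$. The resulting smooth function satisfies \eqref{lin} on $\mathcal{K}$ for all $k$, up to an error $(C\sqrt\varepsilon+C_\varepsilon\rho)(1+\|k\|_\H^q)$. Apply It\^o's formula along $P_NZ$ up to the time $\tau$, the minimum of $T'$ and the first time at which $\|P_NZ\|_\H=R$. Letting $\rho\to0$ and then $\varepsilon\to0$ gives the assertion with $\tau$ in place of $T$. Finally let $R\to\infty$ and $T'\uparrow T$. The limit is justified by upper semicontinuity, the moments of $\sup\|Z\|_\H$ and Fatou's lemma.
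\end{proof}

\section{Sharpness of the critical exponent}\label{appB}
The definitions of $L$, $\mathscr{U}$ and $\Val$, and the lower bound for $L$ in \eqref{L1}, remain valid for $1\le r<3$. The case $r=1$ is the quadratic cost.

\begin{proposition}\label{sharp}
Let $1\le r<3$, $\gamma>0$, $\Q=0$ and $t<T$. Then $\Val(t,\cdot)$ is unbounded on every ball of $\H$.
\end{proposition}

\begin{proof}
Let $\phi$ be a smooth compactly supported solenoidal field with $\|\phi\|_2=1$. Fix $x_0\in\mathcal{O}$ and, for large $N$, put $\phi_N(x)=N^{3/2}\phi(N(x-x_0))$. Then $\phi_N\rightharpoonup0$ in $\H$, $\|\phi_N\|_\V\le CN$, and $\|\phi_N\|_p\le CN^{3/2-3/p}$.

Suppose that $\Val(t,y+\rho\phi_N)$ stays bounded for some $y\in\H$ and $\rho>0$. Constants may now depend on $\phi$, $\rho$ and this bound. By selecting sample paths, we get deterministic pairs $(Y_N,a_N)$ of bounded cost with these initial data. The functions $f_N=\langle Y_N,\phi_N\rangle$ satisfy $f_N(t)\to\rho$ and
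\[
\int_t^T|f_N|^4\d s\le\|\phi_N\|_{4/3}^4\int_t^T\|Y_N\|_4^4\d s\le CN^{-3}.
\]
So $|f_N(t+\delta_N)|\le\rho/2$ for some $0\le\delta_N\le CN^{-3}$. On the other hand, \eqref{state} gives
\begin{align*}
|f_N(t+\delta_N)-f_N(t)|&\le\int_t^{t+\delta_N}\Big(\big(\mu\|Y_N\|_\V+\|Y_N\|_4^2\big)\|\phi_N\|_\V+\|a_N\|_\U\|\phi_N\|_{r+1}\Big)\d s\\
&\le CN^{-1/2}+CN^{\frac32-\frac6{r+1}} .
\end{align*}
The right side tends to zero because $r<3$. This is a contradiction.
\end{proof}

\end{document}
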